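\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\cX{\mathcal{X}}
\newcommand\cU{\mathcal{U}}
\newcommand\cM{\mathcal{M}}
\newcommand\cF{\mathcal{F}}
\newcommand\cC{\mathcal{C}}
\newcommand\cL{\mathcal{L}}
\newcommand\wT{\widetilde{T}}
\newcommand\Risk{\mathrm{Risk}}
\newcommand\tr{\mathrm{tr}}
\newcommand\sig{\mathrm{sig}}
\newcommand\unif{\mathrm{unif}}
\allowdisplaybreaks

\title{Texts as Treatments with an Unknown Deconfounder:\\ How Many Ratings, and How Many Respondents?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine what it takes to learn the causal effect of a text feature when the confounding features are an arbitrary unknown function of the text. We work in the perceived-treatment model of Imai and Nakamura with a finite corpus, and let each respondent rate several texts. We assume that responses are independent given unrestricted respondent traits, that every respondent may overlook the treatment feature, and that the confounding features show in the ratings given when it is not perceived. Under these assumptions, four ratings per respondent identify the average and local average treatment effects, and three do not. If no one perceives an absent feature, three suffice and two do not. In particular, two separable deconfounders can give effects of opposite sign. The threshold $k\in\{3,4\}$ also governs the sample size. With $N$ respondents, a fixed number of at least $k$ ratings each, and $K$ texts assigned at random with probabilities at least $1/(2K)$, the minimax error is $\min\{1,(K^k/N)^{1/4}\}$ up to a factor $K^{o(1)}$. With at least four ratings and the best sequential design, it is $\min\{1,(K/N)^{1/4}\}$ up to a constant. Finally, for the effect on treated texts under one-sided perception, we give a loss function for learning the deconfounder from a generative model's internal representation, with an error bound that does not depend on $K$.
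\end{abstract}

\noindent{\bf Key Words:} causal inference, instrumental variables, minimax lower bounds, repeated measurements, unstructured treatments

\section{Introduction}

Survey experiments can randomize which text a person reads, but the features of a text come bundled together. To isolate one feature, a researcher must compare texts that differ in it and agree in everything else that matters. \citet{imai2024} propose GenAI-Powered Inference (GPI) for this purpose. GPI learns a \emph{deconfounder} from the internal representation of a generative model. This is a summary that predicts responses within each treatment arm and retains overlap. Their Theorem~1 states that every deconfounder separable from the treatment yields the average treatment effect (ATE). Their Theorem~3 states the same for the local average treatment effect (LATE) of the feature as perceived by respondents.

In this paper, we ask how far such nonparametric identification can be taken. No text appears in both arms, so prediction within an arm does not say which control text corresponds to a given treated text. We show by example that two deconfounders can give opposite conclusions (Section~\ref{sec:design}). We then show that the missing information can come from two ingredients that \citet{imai2024} use separately. One is the exclusion restriction of their perceived-treatment model. The other is that respondents in their main application rate several texts. A respondent who overlooks the treatment feature rates a treated text as she would rate its control counterpart. Her other ratings therefore help to locate the counterpart, even though inattentive respondents are not representative.

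We establish three limits under the assumptions of Section~\ref{sec:assumptions}: stable respondents, occasional lapses of attention, and informative baseline ratings. First, the number of ratings per respondent needed for identification is exactly $k=4$, or $k=3$ if no one perceives an absent feature (Theorem~\ref{thm:id}). Second, when $K$ texts of comparable probability are assigned at random to $N$ respondents, the minimax error is $\min\{1,(K^k/N)^{1/4}\}$ up to a factor $K^{o(1)}$ (Theorem~\ref{thm:random}). This holds for every fixed number of ratings that is at least $k$. Third, with at least four ratings, choosing the texts sequentially replaces $K^k$ by $K$, and no design does better in the worst case (Theorem~\ref{thm:design}). Thus root-$N$ accuracy cannot hold uniformly over the model, even for a corpus of fixed size.

These limits give the internal representation a precise role, which is to restrict the candidate deconfounders. Under one-sided perception, we construct a loss function based on three ratings. It selects a deconfounder for the effect on treated texts at a cost that does not depend on $K$ (Theorem~\ref{thm:loss}).

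\paragraph{Related literature.}
\citet{fong2016,fong2023} develop experiments with latent treatments in texts, and \citet{pryzant2021} distinguish the feature a writer intends from the one a reader perceives. \citet{gui2023}, \citet{feldman2026}, and \citet{neubrander2026} address the loss of overlap that occurs when a representation encodes the treatment. Later work on GPI continues to adjust for any deconfounder that is sufficient for the outcome \citep{imai2025,nakamura2026}. To our knowledge, this literature has not used inattentive respondents to link the two arms, and it contains no counterpart of our thresholds or rates.

Our identification argument borrows from work on repeated measurements. Three conditionally independent measurements identify latent variable models under rank or completeness conditions \citep{kruskal1977,hu2008,allman2009}, and proximal causal inference uses related conditions \citep{miao2018}. Without them, the number of measurements needed to recover a mixture grows with the number of components \citep{vandermeulen2019}. We impose no rank condition and allow arbitrarily many respondent types, because we recover only the matching of texts. Matching on response profiles is familiar from synthetic controls and causal matrix completion \citep{abadie2010,agarwal2023}. Differencing within a person to deal with selection is familiar from panel data \citep{kyriazidou1997}.

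Our lower bound for random assignment uses priors with matching moments \citep{lepski1999,wu2019}. The main new step is to construct respondent populations whose response distributions lie on two line segments. The segments have opposite causal effects and agree on fewer than $k$ ratings, and their extensions meet outside the model. The exponent $1/4$ also arises in finite mixtures \citep{chen1995}. Our optimal design combines a bandit algorithm \citep{audibert2009} with multilevel Monte Carlo \citep{giles2008}.

\section{The Experimental Design with Repeated Ratings}\label{sec:design}

\subsection{Candidate biographies}

In the experiment of \citet{fong2016}, each of 1,886 respondents rated up to four of 1,246 candidate biographies. \citet{imai2024} use these data to study the effect of a military background. Their Appendix~S3 considers also recording whether the respondent perceived that background. We study the design that records both the rating and the perception for every text a respondent reads.

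\subsection{A corpus with two deconfounders}\label{sec:example}

Consider two control texts $z_1,z_2$, each with probability $1/4$, and two treated texts $x_1,x_2$ with probabilities $3/8$ and $1/8$. The confounding feature takes the value $u$ in $z_u$. In the first model it also takes the value $u$ in $x_u$. In the second model the values of $x_1$ and $x_2$ are exchanged.

No one perceives the feature in a control text. A respondent overlooks it in a treated text of value $u$ with probability $w_u$. Ratings are $\pm1$, with mean $0$ if the feature is perceived and mean $a_u$ otherwise. Responses are independent given the respondent's type. Table~\ref{tab:types} lists the types, which are the same in both models.

\begin{table}[h]
\centering
\begin{tabular}{cccc}
\toprule
Population share & $w_1$ & $w_2$ & $(a_1,a_2)$\\
\midrule
$6/26$ & $1/4$ & $1/4$ & $(1/4,-1/4)$\\
$6/26$ & $1/2$ & $1/2$ & $(-1/4,1/4)$\\
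$2/26$ & $3/4$ & $3/4$ & $(1/4,-1/4)$\\
$3/26$ for each sign & $1$ & $1/4$ & $\pm(1/2,1)$\\
$3/26$ for each sign & $1/4$ & $1$ & $\pm(1,1/2)$\\
\bottomrule
\end{tabular}
\caption{A population in which two ratings per respondent do not reveal the sign of the effect.}
\label{tab:types}
\end{table}

Put $v_u=w_ua_u$. The distribution of two responses depends only on the first and second moments of $(a_1,a_2,w_1,w_2,v_1,v_2)$. In the table, $(w_1,w_2)$ is exchangeable, $\E v_1^2=\E v_2^2$, and for all $u,u'$,
\[
\E v_u=\E[v_uw_{u'}]=\E[w_ua_{u'}]=0,\qquad \E[v_ua_{u'}]=27/208 .
\]
These moments are unchanged when $(w_1,v_1)$ and $(w_2,v_2)$ are exchanged. Hence the two models generate the same data with one or two ratings per respondent. But $\E a_1=-\E a_2=1/52$, so the ATE is $-1/208$ in the first model and $1/208$ in the second. The LATE changes sign as well.

In both models the corpus is the full product of treatment and confounder values, so either can be changed with the other held fixed. Both versions of the confounder are deconfounders in the sense of \citet{imai2024}, with propensity scores $3/5$ and $1/3$. The uniqueness asserted in their Theorems~1 and~3 therefore needs further conditions.\footnote{We read separability as their proofs use it: responses depend on a text only through its treatment and confounding features, and every combination of the two occurs. Taken literally, the last clause of their Assumption~5 excludes every nonconstant confounder, as one sees by taking their $g'$ to be the identity.} Their proof conditions on both the internal representation and a treatment value. That event has probability zero when the representation belongs to the other arm.

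\section{Identification and Its Cost}

We first state the assumptions, then give the identification threshold, and then turn to estimation.

\subsection{Assumptions and causal quantities of interest}\label{sec:assumptions}

Let $\cX$ be a set of $K$ texts with a known distribution $Q$ of full support. The treatment feature $T=g_T(X)\in\{0,1\}$ is known. The confounding features $U=g_U(X)\in\cU$ are given by an unknown function with no restriction on its form.

Respondent $i=1,\dots,N$ reads texts $X_{i1},\dots,X_{iJ}$. For each we observe the perceived feature $\wT_{ij}\in\{0,1\}$ and a rating $Y_{ij}\in[-1,1]$. Respondents have independent and identically distributed unobserved types $\theta_i$ in an arbitrary space. Except in Section~\ref{sec:best}, all texts are drawn independently from $Q$ and independently of the types. We fix constants $\varepsilon\in(0,1/4]$ and $\Lambda\ge1$, and write
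\[
\mu_t(u)=\E[Y\mid T=t,U=u],\qquad m_t(u)=\E[\wT\mid T=t,U=u].
\]

\begin{assumption}[Overlap]\label{as:overlap}
For each $t\in\{0,1\}$ and $u\in\cU$, some text $x$ has $g_T(x)=t$ and $g_U(x)=u$.
\end{assumption}

\begin{assumption}[Stable Respondents and a Valid Instrument]\label{as:stable}
Given $\theta_i$ and the texts, the $J$ pairs $(\wT_{ij},Y_{ij})$ are independent, and the distribution of each depends only on $(\theta_i,T_{ij},U_{ij})$. The distribution of $Y$ given $(\theta,T,U,\wT)$ does not depend on $T$. The probability $w(\theta,t,u)=\P(\wT=0\mid\theta,T=t,U=u)$ satisfies $w(\theta,1,u)\le w(\theta,0,u)$, and $m_1(u)-m_0(u)\ge\varepsilon$ for all $u$.
\end{assumption}

This assumption contains the exclusion restriction, monotonicity, and relevance conditions of \citet{imai2024}. It adds that one text has no carryover to the next, and that the traits which confound perception and rating stay the same across texts. The next assumption says that anyone may overlook the feature. The chance of doing so may depend on the respondent's tastes in any way.

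\begin{assumption}[Lapses of Attention]\label{as:lapse}
For all $\theta$ and $u$, we have $w(\theta,1,u)\ge\varepsilon$.
\end{assumption}

Define the \emph{baseline rating} $a(\theta,u)=\E[Y\mid\theta,U=u,\wT=0]$, and let $\|\cdot\|$ denote the $L^2$ norm over types.

\begin{assumption}[Informative Baseline Ratings]\label{as:baseline}
For $t\in\{0,1\}$ and $u,u'\in\cU$,
\[
|\mu_t(u)-\mu_t(u')|+|m_t(u)-m_t(u')|\ \le\ \Lambda\,\|a(\cdot,u)-a(\cdot,u')\| .
\]
\end{assumption}

Since the corpus is finite, this holds for some $\Lambda$ whenever any two confounder values receive different baseline ratings from a positive fraction of respondents.

Let $\cM_4$ be the class of models satisfying Assumptions~\ref{as:overlap}--\ref{as:baseline}. Let $\cM_3\subset\cM_4$ be the subclass with \emph{one-sided perception}, $w(\theta,0,u)\equiv1$. Our targets are the ATE of the feature and the LATE of the perceived feature \citep{imbens1994},
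\[
\tau=\E[\mu_1(U)-\mu_0(U)],\qquad \beta=\frac{\tau}{\E[m_1(U)-m_0(U)]},
\]
where $X\sim Q$. In Section~\ref{sec:loss} we also consider the effect on treated texts, $\tau_\tr=\E[\mu_1(U)-\mu_0(U)\mid T=1]$.

\subsection{Nonparametric identification}

For a text $x$, write $a_x=a(\theta,g_U(x))$ and $w_x=w(\theta,g_T(x),g_U(x))$. Let $x$ be a treated text and $z$ a control text. Drop the respondent index and put $S_{jl}=(1-\wT_j)(1-\wT_l)(Y_j-Y_l)$. By conditional independence, four ratings reveal the discrepancy
\begin{equation}\label{eq:d4}
d_4(x,z):=\E[S_{12}S_{34}\mid\text{texts }(x,z,x,z)]=\E[w_x^2w_z^2(a_x-a_z)^2].
\end{equation}
Under one-sided perception, three ratings reveal
\begin{equation}\label{eq:ell}
\ell(x,z):=\E[(1-\wT_1)(Y_2-2Y_1)Y_3\mid\text{texts }(x,z,z)]=\E[w_x(a_x-a_z)^2]-\E[w_xa_x^2].
\end{equation}
Assumption~\ref{as:overlap} then gives
\begin{equation}\label{eq:d3}
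d_3(x,z):=\ell(x,z)-\min_{z'}\ell(x,z')=\E[w_x(a_x-a_z)^2],
\end{equation}
where the minimum is over control texts. We set $d_k(z,x)=d_k(x,z)$. Selection into inattention changes the size of these discrepancies, but it does not change whether they vanish. This yields identification. The harder fact is that no use of fewer ratings can succeed.

\begin{theorem}[Number of Ratings Needed for Identification]\label{thm:id}
Let $k\in\{3,4\}$.
\begin{enumerate}
\item[(a)] If $J\ge k$, then $\tau$ and $\beta$ are identified in $\cM_k$. Among models in which every pair $(t,u)$ occurs in at least two texts, the responses to $k$ distinct texts suffice.
\item[(b)] There are two models in $\cM_k$ that generate the same data for every $J<k$, but whose values of $\tau$, and of $\beta$, are nonzero with opposite signs. They have four texts, binary ratings, and propensity scores $\P(T=1\mid U)\in\{1/3,3/5\}$.
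\end{enumerate}
\end{theorem}

Appendix~\ref{pf:id} contains the proof. Neither Assumption~\ref{as:lapse} nor Assumption~\ref{as:baseline} can simply be dropped, however large $J$ is. For the first, let perception be perfect in Section~\ref{sec:example}. The two treated texts are then indistinguishable, and exchanging them changes $\tau$. For the second, take $a\equiv0$ and $w_u\equiv1/2$, and let the mean rating under perception be $1$ for $u=1$ and $-1$ for $u=2$. The two control texts are then indistinguishable, and exchanging them changes $\tau$ if their probabilities differ.

\subsection{Estimation under random assignment}

Define the minimax error
\[
\Risk_k(N,K)=\sup_{(\cX,g_T,Q)}\ \inf_{\hat\tau}\ \sup_{\cM_k}\ \E|\hat\tau-\tau|,
\]
where the outer supremum is over corpora of $K$ texts with $\min_xQ(x)\ge1/(2K)$.

\begin{theorem}[Minimax Error under Random Assignment]\label{thm:random}
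Let $k\in\{3,4\}$ and $J\ge k$. There is a constant $C=C(J,\varepsilon,\Lambda)$ such that, for all $N\ge1$, all positive multiples $K$ of four, and all integers $q\ge1$,
\[
C^{-q}\min\left\{1,\Big(\frac{K^{k-2/(q+1)}}{N}\Big)^{1/4}\right\}\ \le\ \Risk_k(N,K)\ \le\ C\min\left\{1,\Big(\frac{K^k\log K}{N}\Big)^{1/4}\right\}.
\]
The same bounds hold for $\beta$. The lower bound uses only models with binary ratings and propensity scores in $\{1/3,3/5\}$.
\end{theorem}

Appendix~\ref{pf:random} contains the proof. With $q=\lceil\sqrt{\log K}\rceil$, the two bounds differ by a factor $\exp\{O(\sqrt{\log K})\}=K^{o(1)}$, uniformly in $N$. With $q$ fixed and large, they locate the threshold for consistency. The error tends to zero if $N/(K^k\log K)\to\infty$. It stays bounded away from zero if $N\le K^{k-\zeta}$ for a fixed $\zeta>0$.

All models in the lower bound share the same distribution of any $k-1$ responses. The bound therefore applies even to a researcher who knows $\E[Y\mid X]$ and $\E[\wT\mid X]$ exactly. Better prediction of individual responses does not help. The rate $N^{-1/4}$ arises because confounder values whose baseline ratings differ by $\delta$ can cause a bias of order $\delta$, while the evidence on how to match them is of order $\delta^2$.

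\subsection{Estimation under the best design}\label{sec:best}

Random assignment rarely shows a respondent an informative combination of texts. Now let the experimenter choose the $J$ texts of respondent $i$ using the data of earlier respondents and external randomness. The targets are still defined by $Q$. Let $\Risk^*_k(N,K)$ be the minimax error when the infimum ranges over these designs as well as over estimators.

\begin{theorem}[Minimax Error under Sequential Design]\label{thm:design}
Let $k\in\{3,4\}$ and $J\ge4$. There is a constant $C=C(J,\varepsilon,\Lambda)$ such that, for all $N\ge1$ and all multiples $K\ge8$ of four,
\[
C^{-1}\min\{1,(K/N)^{1/4}\}\ \le\ \Risk^*_k(N,K)\ \le\ C\min\{1,(K/N)^{1/4}\}.
\]
The same bounds hold for $\beta$.
\end{theorem}

Appendix~\ref{pf:design} contains the proof. The design matches many texts roughly and a few texts precisely, and uses the precise matches to correct the rough ones. It shows each respondent the same pair of texts twice, so it relies on Assumption~\ref{as:stable} for repeated texts. Unlike the lower bound of Theorem~\ref{thm:random}, this one uses a propensity score that approaches one as $K$ grows, which Assumption~\ref{as:overlap} permits.

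\subsection{Estimation with an internal representation}\label{sec:loss}

A generative model can produce far more texts than there are respondents. Suppose that its internal representation $R(x)$ supplies a finite class $\cF$ of candidate deconfounders, such as networks with quantized weights and outputs. We abbreviate $f(R(x))$ to $f(x)$. For a treated text $x$, define the matching weights
\[
\kappa_f(x,z)=\frac{1\{g_T(z)=0,\ f(z)=f(x)\}}{Q\{z':g_T(z')=0,\ f(z')=f(x)\}} .
\]
We require the denominator to be at least $1/L$ for every treated $x$ and every $f\in\cF$. This can be checked without outcome data. We set $\kappa_f(x,\cdot)=0$ for control texts $x$.

Let $p=\P(T=1)$. Guided by Equation~\eqref{eq:ell}, we choose $\hat f\in\cF$ to minimize
\begin{equation}\label{eq:loss}
\frac1{Np}\sum_{i=1}^NT_{i1}(1-\wT_{i1})\big\{\kappa_f(X_{i1},X_{i2})Y_{i2}-2Y_{i1}\big\}\,\kappa_f(X_{i1},X_{i3})Y_{i3}.
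\end{equation}
We then report $\hat\tau_\tr(\hat f)$, where
\[
\hat\tau_\tr(f)=\frac1{Np}\sum_{i=1}^NT_{i1}\big\{Y_{i1}-\kappa_f(X_{i1},X_{i2})Y_{i2}\big\}.
\]
Let $a^f_x=\sum_zQ(z)\kappa_f(x,z)a_z$ be the baseline rating that $f$ imputes to $x$. Its error is $e(f)=\E[(a_X-a_X^f)^2\mid T=1]^{1/2}$, which vanishes if $f(X)$ determines $U$.

\begin{theorem}[Learning a Deconfounder from Three Ratings]\label{thm:loss}
Suppose that Assumptions~\ref{as:overlap}--\ref{as:lapse} hold, perception is one-sided, and $J\ge3$. If $N\ge L^2\log(2|\cF|)$, then for a constant $C=C(\varepsilon,p)$,
\[
\E|\hat\tau_\tr(\hat f)-\tau_\tr|\ \le\ \varepsilon^{-1/2}\min_{f\in\cF}e(f)+C\left(\frac{L^2\log(2|\cF|)}{N}\right)^{1/4}.
\]
\end{theorem}

Appendix~\ref{pf:loss} contains the proof. The class may include misleading deconfounders such as the one in Section~\ref{sec:example}. The second term cannot be substantially improved in general. The models used for Theorem~\ref{thm:random} with $k=3$ have $\tau_\tr=2\tau$ and are covered by a class with $L=K$, $|\cF|=2^{K/4}$, and $\min_fe(f)=0$. For them the bound is sharp up to $K^{o(1)}$. Taking $K=4$ shows that the rate $N^{-1/4}$ is unavoidable even with two candidates.

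\section{Concluding Remarks}

With one rating per respondent, sufficiency and overlap do not determine the effect of a text feature. Under our assumptions, repeated ratings and lapses of attention do determine it. We have found how many ratings are needed and, up to the stated factors, how many respondents.

The lower bounds remain valid in every larger model. The positive results depend on our assumptions, and in particular on the absence of carryover between texts. Asking about perception only after all ratings have been given may make that condition more plausible. Our rates are worst-case statements with unoptimized constants, and we have not evaluated the procedures on data.

Two questions remain open. One is to remove the factor $K^{o(1)}$ in Theorem~\ref{thm:random}. The other is whether sequential designs can improve the dependence on $K$ when propensity scores are bounded away from zero and one.

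\begin{thebibliography}{99}\small
\bibitem[Abadie et~al.(2010)]{abadie2010} Abadie, A., Diamond, A., and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. \emph{Journal of the American Statistical Association} 105, 493--505.
\bibitem[Agarwal et~al.(2023)]{agarwal2023} Agarwal, A., Dahleh, M., Shah, D., and Shen, D. (2023). Causal matrix completion. \emph{Conference on Learning Theory}.
\bibitem[Allman et~al.(2009)]{allman2009} Allman, E., Matias, C., and Rhodes, J. (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Annals of Statistics} 37, 3099--3132.
\bibitem[Audibert and Bubeck(2009)]{audibert2009} Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. \emph{Conference on Learning Theory}.
\bibitem[Chen(1995)]{chen1995} Chen, J. (1995). Optimal rate of convergence for finite mixture models. \emph{Annals of Statistics} 23, 221--233.
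\bibitem[Feldman et~al.(2026)]{feldman2026} Feldman, O., Venugopal, A., Spiess, J., and Feder, A. (2026). Causal effect estimation with latent textual treatments. arXiv:2602.15730.
\bibitem[Fong and Grimmer(2016)]{fong2016} Fong, C. and Grimmer, J. (2016). Discovery of treatments from text corpora. \emph{Annual Meeting of the Association for Computational Linguistics}.
\bibitem[Fong and Grimmer(2023)]{fong2023} Fong, C. and Grimmer, J. (2023). Causal inference with latent treatments. \emph{American Journal of Political Science} 67, 374--389.
\bibitem[Giles(2008)]{giles2008} Giles, M. (2008). Multilevel Monte Carlo path simulation. \emph{Operations Research} 56, 607--617.
\bibitem[Gui and Veitch(2023)]{gui2023} Gui, L. and Veitch, V. (2023). Causal estimation for text data with (apparent) overlap violations. \emph{International Conference on Learning Representations}.
\bibitem[Hu and Schennach(2008)]{hu2008} Hu, Y. and Schennach, S. (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica} 76, 195--216.
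\bibitem[Imai and Nakamura(2024)]{imai2024} Imai, K. and Nakamura, K. (2024). Causal inference with generative artificial intelligence: Application to texts as treatments. arXiv:2410.00903.
\bibitem[Imai and Nakamura(2025)]{imai2025} Imai, K. and Nakamura, K. (2025). Leveraging generative artificial intelligence for causal inference with unstructured data. arXiv:2507.03897.
\bibitem[Imbens and Angrist(1994)]{imbens1994} Imbens, G. and Angrist, J. (1994). Identification and estimation of local average treatment effects. \emph{Econometrica} 62, 467--475.
\bibitem[Kruskal(1977)]{kruskal1977} Kruskal, J. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions. \emph{Linear Algebra and its Applications} 18, 95--138.
\bibitem[Kyriazidou(1997)]{kyriazidou1997} Kyriazidou, E. (1997). Estimation of a panel data sample selection model. \emph{Econometrica} 65, 1335--1364.
\bibitem[Lepski et~al.(1999)]{lepski1999} Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.
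\bibitem[Miao et~al.(2018)]{miao2018} Miao, W., Geng, Z., and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105, 987--993.
\bibitem[Nakamura and Imai(2026)]{nakamura2026} Nakamura, K. and Imai, K. (2026). GenAI powered dynamic causal inference with unstructured data. arXiv:2605.07834.
\bibitem[Neubrander et~al.(2026)]{neubrander2026} Neubrander, M., Tierney, G., and Volfovsky, A. (2026). The confounder trap: Treatment-encoding representations in causal inference with text. arXiv:2607.26309.
\bibitem[Pryzant et~al.(2021)]{pryzant2021} Pryzant, R., Card, D., Jurafsky, D., Veitch, V., and Sridhar, D. (2021). Causal effects of linguistic properties. \emph{Conference of the North American Chapter of the Association for Computational Linguistics}.
\bibitem[Vandermeulen and Scott(2019)]{vandermeulen2019} Vandermeulen, R. and Scott, C. (2019). An operator theoretic approach to nonparametric mixture models. \emph{Annals of Statistics} 47, 2704--2733.
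\bibitem[Wu and Yang(2019)]{wu2019} Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics} 47, 857--883.
\end{thebibliography}

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large\bf Supplementary Appendix}\end{center}

\section{Construction of the Respondent Populations}\label{sec:construction}

\subsection{Extrapolation to zero}

For a signed measure $\lambda$, let $\|\lambda\|_1$ be the total mass of $|\lambda|$.

\begin{lemma}[Extrapolation]\label{lem:extra}
For $0<a<b$ and an integer $q\ge1$, there is a finitely supported signed measure $\lambda$ on $[a,b]$ with $\int P\,d\lambda=P(0)$ for every polynomial $P$ of degree at most $q$, and $\|\lambda\|_1\le\{6b/(b-a)\}^q$.
\end{lemma}

\begin{proof}
Use Lagrange interpolation at $q+1$ equally spaced points of $[a,b]$, including the endpoints. The $j$th weight has absolute value at most $\{bq/(b-a)\}^q/\{j!(q-j)!\}$. Sum over $j=0,\dots,q$ and use $(2q)^q/q!\le6^q$.
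\end{proof}

Apply the lemma on $[1/4,1/2]$ with $q=J$. Draw $\omega$ from $|\lambda|/\|\lambda\|_1$, and let $\varphi\in\{-1,1\}$ be the sign of $\lambda(\{\omega\})$. Then
\begin{equation}\label{eq:signal}
\E\varphi>0,\qquad \E[\omega^l\varphi]=0\quad(1\le l\le J).
\end{equation}

\subsection{A block of four texts}

A \emph{block} consists of control texts $z_1,z_2$ with confounder values $1,2$, and treated texts $x_1,x_2$. In orientation $s=1$, the text $x_u$ has value $u$. In orientation $s=-1$, it has value $3-u$. A type for the block is a point
\[
\vartheta=(r_1,r_2,w_1,w_2,\alpha_1,\alpha_2)\ \in\ \Theta=I^2\times[1/4,1/2]^2\times[-1,1]^2,
\]
where $I=[3/4,1]$ if $k=4$ and $I=\{1\}$ if $k=3$. For value $u$, the probability that $\wT=0$ is $r_u$ in the control text and $w_u$ in the treated text. Fix $\delta\in(0,1/2]$. The rating is $\pm1$, with mean $\delta\alpha_u$ if $\wT=0$ and mean $0$ if $\wT=1$. For the treated text of value $u$, this gives
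\begin{equation}\label{eq:response}
\P(\wT=1,Y=y\mid\vartheta)=\frac{1-w_u}{2},\qquad \P(\wT=0,Y=y\mid\vartheta)=\frac{w_u+y\delta\,w_u\alpha_u}{2}.
\end{equation}
For the control text, replace $w_u$ by $r_u$.

Consider monomials in the eight coordinates of
\[
\xi(\vartheta)=(r_1,\ r_2,\ w_1,\ w_2,\ r_1\alpha_1,\ r_2\alpha_2,\ w_1\alpha_1,\ w_2\alpha_2).
\]
The \emph{degree} of a monomial is its total number of factors. Its \emph{order} is the number of factors from the last four coordinates, which is also its degree in $\alpha$. For a signed measure $\nu$ on types, let $\Gamma(\nu)$ be the vector of integrals of all monomials of degree at most $J$. The \emph{flip} exchanges the third coordinate with the fourth and the seventh with the eighth. It permutes the monomials, preserving degree and order, and we write $\Gamma^\flat$ for the permuted vector.

Equation~\eqref{eq:response} has the following consequence when types have distribution $\nu$. In orientation $1$, the probability of any pattern of responses to $j\le J$ texts of the block is a linear function of the entries of $\Gamma(\nu)$ of degree at most $j$. An entry of order $o$ enters with a factor $\delta^o$. In orientation $-1$, the probability is the same function of $\Gamma(\nu)^\flat$. Call an entry \emph{low} if its degree is at most $k-1$ or its order is at most $1$.

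\begin{lemma}[Two Segments Whose Extensions Meet]\label{lem:segments}
Let $k\in\{3,4\}$ and $J\ge k-1$. There are constants $c_0>0$ and $t_0\in(0,1)$, vectors $\Gamma_0$ and $\Gamma_1$, and probability measures $\nu_t$ on $\Theta$ for $t\in[t_0,1]$, all depending only on $(k,J)$, such that:
\begin{enumerate}
\item[(i)] $\Gamma(\nu_t)=\Gamma_0+t\Gamma_1$, where $\Gamma_0^\flat=\Gamma_0$ and every low entry of $\Gamma_1$ is zero;
\item[(ii)] under $\nu_t$, the means $\E r_1=\E r_2$ and $\E w_1=\E w_2$ do not depend on $t$, and
\[
\E[w_u\alpha_u]=0,\qquad \E[r_u\alpha_u]=\E\alpha_u=(-1)^{u-1}c_0\quad(u=1,2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a cone that is a linear space.} Call a signed measure \emph{neutral} if it is a finite linear combination of the following measures:
\begin{itemize}
\item the sum of unit masses at $(r_1,r_2,w_1,w_2,1,1)\in\Theta$ and $(r_1,r_2,w_2,w_1,1,1)$;
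\item the unit mass at $(1,1,0,0,1,0)$, a point outside $\Theta$.
\end{itemize}
Every neutral measure $\chi$ satisfies $\Gamma(\chi)^\flat=\Gamma(\chi)$. Let $\Phi(\vartheta)$ be the vector of monomials in $\xi(\vartheta)$ of order two and degree at most $k-1$. Define the convex cone
\[
\cC=\Big\{\int\Phi\,d\rho-\int\Phi\,d\chi:\ \rho\ge0\text{ finitely supported on }\Theta,\ \chi\text{ neutral}\Big\}.
\]
We claim that $\cC$ is a linear space. Otherwise, by finite-dimensional separation, some linear functional is nonnegative on $\cC$ and not identically zero there. Composing it with $\Phi$ gives a function $P$ that is nonnegative on $\Theta$, integrates to zero against neutral measures, and is not identically zero on $\Theta$. Write
\[
P(\vartheta)=A_{11}\alpha_1^2+2A_{12}\alpha_1\alpha_2+A_{22}\alpha_2^2,
\]
where the coefficients are polynomials in $(r,w)$. For $(r,w)\in I^2\times[1/4,1/2]^2$, this quadratic form is positive semidefinite. By the first kind of neutral measure, it vanishes at $\alpha=(1,1)$. Hence $A_{11}=-A_{12}=A_{22}$ on that box.

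If $k=4$, the box has nonempty interior, so $A_{11}$ and $A_{22}$ are the same polynomial. Every term of $A_{11}$ has degree at least two in $(r_1,w_1)$, and every term of $A_{22}$ has degree at least two in $(r_2,w_2)$. A common term would have degree at least four. Both polynomials have degree at most three, so they are zero.

If $k=3$, every monomial in $\Phi$ is a product of two of $\alpha_1,\alpha_2,w_1\alpha_1,w_2\alpha_2$. Thus $A_{11}$ depends only on $w_1$ and $A_{22}$ only on $w_2$, so both are constant. By the second kind of neutral measure, the constant is zero.

In both cases $P$ vanishes on $\Theta$. This contradiction proves the claim.

\emph{Step 2: a population.} Let $\nu_\sig$ be the distribution of $(1,1,\omega,\omega,\varphi,-\varphi)$, with $(\omega,\varphi)$ as in Equation~\eqref{eq:signal}. Let $\nu_\unif$ be uniform on $\Theta$. The vector $-\int\Phi\,d(\nu_\sig+\nu_\unif)$ lies in the span of $\Phi(\Theta)$, and hence in $\cC$. So there are $\rho\ge0$ on $\Theta$ and a neutral $\chi$ with
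\[
\int\Phi\,d(\nu_\sig+\nu_\unif+\rho)=\int\Phi\,d\chi .
\]
Average $\rho$ with its reflection under $\alpha\mapsto-\alpha$. Then add atoms with $\alpha=0$, so that its $(r,w)$-marginal is invariant under exchanging $r_1$ with $r_2$, and also under exchanging $w_1$ with $w_2$. Neither operation changes $\int\Phi\,d\rho$. Let $M$ be the total mass of $\nu_\sig+\nu_\unif+\rho$. Divide this measure by $M$ to obtain a probability measure $\nu$, and divide $\chi$ by $M$ as well. The identities in (ii) hold under $\nu$ with $c_0=\E\varphi/M$.

The entries of $\Gamma(\nu)$ of order zero are invariant under the flip, by the symmetry in $w_1$ and $w_2$. So are the entries of odd order, to which only $\nu_\sig$ contributes. Indeed, under $\nu_\sig$, a monomial of odd order that contains the seventh or eighth coordinate equals $\pm\omega^l\varphi$ for some $1\le l\le J$. It has mean zero, as does its flip. A monomial containing neither coordinate is unchanged by the flip, because $w_1=w_2$.

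\emph{Step 3: the segment.} Consider polynomials of degree at most $2J$ in the free coordinates of $\vartheta$, which exclude $r$ when $k=3$. Define a linear functional $\cL$ on them as follows. Terms whose degree in $\alpha$ is even and positive are integrated against $\chi$. All other terms are integrated against $\nu$. Let $\Gamma_0$ collect the values of $\cL$ on the monomials in $\xi(\vartheta)$ of degree at most $J$.

By Step~2 and the neutrality of $\chi$, we have $\Gamma_0^\flat=\Gamma_0$. A low entry has order at most three, and the low entries of order two are those in $\Phi$. Therefore $\Gamma_1:=\Gamma(\nu)-\Gamma_0$ vanishes on all low entries.

The measure $\nu_\unif$ defines an inner product on this finite-dimensional space of polynomials. Hence there is a polynomial $h$ with $\cL(P)-\int P\,d\nu=\int Ph\,d\nu_\unif$ for every $P$ in the space. Set
\[
\nu_t=\nu+(1-t)\,h\,\nu_\unif .
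\]
This measure has mass one. Since $\nu\ge\nu_\unif/M$, it is nonnegative for $t\in[t_0,1]$ if $t_0$ is close enough to one. It satisfies $\Gamma(\nu_t)=\Gamma_0+t\Gamma_1$. It also agrees with $\nu$ on the polynomials in the space that have degree at most one in $\alpha$, which gives (ii).
\end{proof}

\subsection{A corpus of many blocks}\label{sec:blocks}

Take $B=K/4$ blocks with disjoint sets of confounder values. Within each block, give $z_1,z_2,x_1,x_2$ the probabilities $1/K$, $1/K$, $3/(2K)$, $1/(2K)$. Block $b$ has an orientation $s_b$ and a parameter $t_b\in[t_0,1]$. A respondent's type is $(\vartheta_1,\dots,\vartheta_B)$, with independent components $\vartheta_b\sim\nu_{t_b}$.

Assumptions~\ref{as:overlap}--\ref{as:lapse} hold because $w_u\ge1/4$ and $r_u-w_u\ge1/4$. By Lemma~\ref{lem:segments}(ii), the functions $m_0$ and $m_1$ are constant, $\mu_1\equiv0$, and $\mu_0(u)=\E a(\theta,u)$. Hence Assumption~\ref{as:baseline} holds with $\Lambda=1$, and the model belongs to $\cM_k$. Its propensity scores are $3/5$ and $1/3$, and
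\begin{equation}\label{eq:target}
\tau=-\frac{\delta c_0}{4B}\sum_{b=1}^Bs_b,\qquad \tau_\tr=2\tau,\qquad \beta=\frac{\tau}{\E r_1-\E w_1}.
\end{equation}
The last denominator is the same positive constant in all these models.

\section{Proofs}

Constants $c,C>0$ may change from line to line and depend only on the quantities allowed in each theorem. Write $\bar y(x)=\E[Y\mid X=x]$ and $\bar m(x)=\E[\wT\mid X=x]$. For each text $x$, let $x^*$ be a text of the opposite arm with $g_U(x^*)=g_U(x)$. Then
\begin{equation}\label{eq:tau}
\tau=\sum_xQ(x)\{2g_T(x)-1\}\{\bar y(x)-\bar y(x^*)\}.
\end{equation}
The denominator of $\beta$ is the same expression with $\bar m$ in place of $\bar y$. In $\cM_k$ we have $d_k(x,x^*)=0$ and $d_k(x,x')\ge\varepsilon^4\|a_x-a_{x'}\|^2$ for every $x'$ of the opposite arm. Assumption~\ref{as:baseline} thus gives
\begin{equation}\label{eq:match}
|\bar y(x')-\bar y(x^*)|+|\bar m(x')-\bar m(x^*)|\ \le\ \Lambda\varepsilon^{-2}d_k(x,x')^{1/2}.
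\end{equation}
Each upper bound below for $\tau$ therefore also applies to the denominator of $\beta$. That denominator is at least $\varepsilon$. Truncating its estimate from below at $\varepsilon$ gives the same rate for $\beta$.

We also use a standard consequence of Bernstein's inequality. Consider $M$ averages, each of $N$ independent and identically distributed terms that are bounded by $b$ in absolute value and have second moment at most $v$. Their largest absolute deviation from their means has expectation at most
\begin{equation}\label{eq:bernstein}
C\big\{\sqrt{v\log(2M)/N}+b\log(2M)/N\big\}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:id}}\label{pf:id}

(a) Equations~\eqref{eq:d4}--\eqref{eq:d3} identify $d_k$. For each $x$, choose any $x'$ of the opposite arm with $d_k(x,x')=0$. By Equation~\eqref{eq:match}, we may replace $x^*$ by $x'$ in Equation~\eqref{eq:tau} and in its analogue for $\bar m$. This identifies $\tau$ and $\beta$.

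For the second statement, take two models that agree on the response distribution $\mathsf P(\cdot)$ for every list of $k$ distinct texts. Call two distinct texts twins if they have the same $(t,u)$. Let $x$ be treated and $z$ a control. Let $x',z'$ be twins of $x,z$ in the first model, and $x'',z''$ twins in the second. Suppose $k=4$. If $x'\ne x''$, then
\[
\mathsf P(x,x',z,z')=\mathsf P(x'',x',z,z')=\mathsf P(x'',x,z,z')=\mathsf P(x,x'',z,z'),
\]
using the second model, then the first, then the second. If $x'=x''$, the two ends are trivially equal. The same argument replaces $z'$ by $z''$. Hence both models imply the same distribution for the list $(x,x,z,z)$, and so the same $d_4$. For $k=3$, apply the argument to the last two positions of $(x,z,z')$. The functions $\bar y$ and $\bar m$ are obtained from marginal distributions.

(b) Apply Lemma~\ref{lem:segments} with $J=k-1$. Use one block with $t=1$ and $\delta=1/2$, in each of its two orientations. All entries are low, so $\Gamma(\nu_1)=\Gamma_0=\Gamma(\nu_1)^\flat$. The two models thus agree on any $k-1$ or fewer responses. By Equation~\eqref{eq:target}, their effects have opposite signs. \qed

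\subsection{Proof of Theorem~\ref{thm:random}}\label{pf:random}

\emph{Upper bound.} The targets are bounded, so we may assume $N\ge K^k\log K$. Estimate the conditional mean in Equation~\eqref{eq:d4} or~\eqref{eq:ell} by inverse probability weighting on the first $k$ texts. Every list of $k$ texts has probability at least $(2K)^{-k}$, so Equation~\eqref{eq:bernstein} applies with $b,v\le CK^k$ and $M\le K^2$. For $k=3$, insert the estimates into Equation~\eqref{eq:d3}, which at most doubles the largest error. In both cases $\Delta=\max|\hat d_k-d_k|$ satisfies $\E\Delta\le C\sqrt{K^k\log K/N}$. In the same way, $\bar y$ can be estimated with expected uniform error at most $C\sqrt{K\log K/N}$.

Match each $x$ to a text $\hat x$ of the opposite arm that minimizes $\hat d_k(x,\cdot)$. Then $d_k(x,\hat x)\le2\Delta$. Substitute $\hat x$ and the estimate of $\bar y$ into Equation~\eqref{eq:tau}. By Equation~\eqref{eq:match} and Jensen's inequality, the expected error is at most $C(\E\Delta)^{1/2}+C\sqrt{K\log K/N}$, which gives the claim.

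\emph{Lower bound, Step 1: two priors.} We use the models of Appendix~\ref{sec:blocks}. The responses within a block with parameters $(s,t)$ are governed by the vector
\[
G(1,t)=\Gamma_0+t\Gamma_1,\qquad G(-1,t)=\Gamma_0+t\Gamma_1^\flat .
\]
Let $\lambda$ be the measure of Lemma~\ref{lem:extra} for the interval $[t_0,1]$ and degree $q$. Put $g=1/\|\lambda\|_1$, so that $g\ge A^{-q}$ with $A=6/(1-t_0)$. Under the prior $\Pi_\pm$, independently across blocks, draw $t_b$ from $g|\lambda|$ and set $s_b=\pm\,\mathrm{sign}\,\lambda(\{t_b\})$. Then $\E_\pm s_b=\pm g$. For every polynomial $F$ of degree at most $q$,
\begin{equation}\label{eq:moments}
\E_+F(G)-\E_-F(G)=g\int\big\{F(G(1,t))-F(G(-1,t))\big\}\,d\lambda(t)=g\{F(\Gamma_0)-F(\Gamma_0)\}=0 .
\end{equation}

\emph{Step 2: the two mixtures are close.} Condition on all assigned texts, whose distribution does not depend on the parameters. Call the responses of one respondent to the texts of one block a \emph{group}. Given the parameters, all groups are independent. Under either prior, the data from different blocks are independent. A group of fewer than $k$ responses involves only low entries, so its distribution does not depend on the parameters. Such groups can be discarded.

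Fix a block $b$, and let $N_b$ be the number of its remaining groups. For the $l$th group, let $P_{l,G}$ be the response distribution, and take $P_{l,G(1,1)}$ as a reference. Entries of order at most one do not depend on $(s,t)$. Hence the two distributions differ by at most $C\delta^2$ on each response pattern.

At $\delta=0$, the distribution is the same for all $(s,t)$. By Equation~\eqref{eq:response}, for $\delta\le1/2$ the probability of each pattern is between $2^{-J}$ and $2^J$ times its value at $\delta=0$. A block has finitely many lists of at most $J$ texts and finitely many patterns. So the supports agree, and all positive probabilities are bounded below by a constant. On the common support, define
\[
h_{l,G}=P_{l,G}/P_{l,G(1,1)}-1 .
\]
This function is affine in $G$, has mean zero under the reference, and satisfies $|h_{l,G}|\le D\delta^2$ for a constant $D=D(k,J)$.

Relative to the product of the references, the two mixture densities for block $b$ differ by
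\[
\sum_{S\subset\{1,\dots,N_b\}}(\E_+-\E_-)\prod_{l\in S}h_{l,G},
\]
where the expectations are over $G$. By Equation~\eqref{eq:moments}, the terms with $|S|\le q$ vanish. The remaining terms are mutually orthogonal under the reference, and each is bounded by $2(D\delta^2)^{|S|}$. By the Cauchy--Schwarz inequality, the total variation distance for block $b$ is at most
\[
\Big\{\sum_{j>q}\binom{N_b}{j}(D^2\delta^4)^j\Big\}^{1/2}.
\]
The count $N_b$ is binomial with success probability at most $(J/B)^k$. Hence $\E\binom{N_b}{j}\le\{N(J/B)^k\}^j/j!$. Put $\psi=D^2\delta^4N(J/B)^k$. Sum over blocks and average over the texts, using Jensen's inequality. If $\psi\le1$, the total variation distance between the two mixtures for the whole data set satisfies
\[
\mathrm{TV}\ \le\ B\Big(\sum_{j>q}\psi^j/j!\Big)^{1/2}\ \le\ B\,\psi^{(q+1)/2}.
\]
Now choose
\[
\delta=c\,\min\big\{1,(K^{k-2/(q+1)}/N)^{1/4}\big\},
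\]
where $c\le1/2$ does not depend on $q$ and is small enough that $\psi\le A^{-2}K^{-2/(q+1)}$. Then $\mathrm{TV}\le A^{-(q+1)}/4\le g/4$.

\emph{Step 3: the error.} By Equation~\eqref{eq:target}, $\tau$ lies in $[-\eta,\eta]$ with $\eta=\delta c_0/4$, and $|\E_+\tau-\E_-\tau|=2\eta g$. Truncating an estimator to this interval does not increase its error. After truncation, $|\E_+\hat\tau-\E_-\hat\tau|\le2\eta\,\mathrm{TV}\le\eta g/2$. Therefore
\[
\E_+|\hat\tau-\tau|+\E_-|\hat\tau-\tau|\ \ge\ \tfrac32\,\eta g\ \ge\ \tfrac38\,c_0A^{-q}\delta .
\]
This proves the lower bound. It extends to $\beta$ and $\tau_\tr$, which are fixed multiples of $\tau$ in these models. \qed

\subsection{Proof of Theorem~\ref{thm:design}}\label{pf:design}

Since $\cM_3\subset\cM_4$, it suffices to prove the upper bound in $\cM_4$ and the lower bound in $\cM_3$.

\emph{Upper bound.} We use the following result of \citet{audibert2009}. For a stochastic bandit with at most $K$ arms, rewards in $[0,1]$, and horizon $n\ge K$, their MOSS policy has expected cumulative regret at most a universal constant times $\sqrt{Kn}$.

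Fix a text $x$, and regard each text $x'$ of the opposite treatment status as a bandit arm. Pulling it means showing $(x,x',x,x')$ to a new respondent and recording the loss $S_{12}S_{34}\in[-4,4]$. The mean loss is $d_4(x,x')$, and its minimum is zero. A \emph{search of level} $l\ge0$ runs MOSS on rescaled losses for $K2^l$ respondents, and returns the text $x^{(l)}$ used in a uniformly chosen round. Then $\E d_4(x,x^{(l)})\le C2^{-l/2}$, and Equation~\eqref{eq:match} gives
\begin{equation}\label{eq:search}
\E\{\bar y(x^{(l)})-\bar y(x^*)\}^2\le C2^{-l/2}.
\end{equation}

We may assume $N\ge38K$. Let $H$ be the largest integer with $19K2^H\le N/2$. For each $l=0,\dots,H$, draw $M_l=\lceil2^{3(H-l)/4}\rceil$ independent texts $X\sim Q$. For each, run searches of levels $l$ and $l-1$ on fresh respondents, and form
\[
\{2g_T(X)-1\}\{\bar y(X^{(l)})-\bar y(X^{(l-1)})\}.
\]
When $l=0$, omit the second search and the subtracted term. Average these quantities within each level, and let $V$ be the sum of the averages. The searches use at most $3K2^H\sum_{j\ge0}2^{-j/4}\le19K2^H$ respondents.

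The mean of $V$ telescopes to $\E[(2T-1)\bar y(X^{(H)})]$. By Equation~\eqref{eq:search}, this is within $C2^{-H/4}$ of $\E[(2T-1)\bar y(X^*)]$, and
\[
\mathrm{Var}(V)\le C\sum_{l=0}^H2^{-l/2}\,2^{-3(H-l)/4}\le C2^{-H/2}.
\]
By Equation~\eqref{eq:tau}, the quantity $\sum_xQ(x)\{2g_T(x)-1\}\bar y(x)-V$ thus has expected distance at most $C(K/N)^{1/4}$ from $\tau$.

It remains to replace $\bar y$ by an estimate. Show each text to $\lfloor N/(2K)\rfloor$ of the unused respondents and take sample means. Each has expected absolute error at most $C\sqrt{K/N}$. The quantity above is linear in $\bar y$. Its coefficients are independent of these means, and their absolute values sum to at most $2H+2$. The substitution therefore adds at most $C(H+1)\sqrt{K/N}\le C(K/N)^{1/4}$ to the expected error.

\emph{Lower bound.} Let $Q$ be uniform, with $K/2$ texts in each arm. Give each control text a sign $\sigma_z$, with $K/4$ texts of each sign. For each control text $z_0$, we define a model with confounder values $\{+,-,*\}$. The text $z_0$ has value $*$, and every other control text $z$ has value $\sigma_z$. One fixed treated text has value $+$, another has value $-$, and the remaining $K/2-2$ have value $*$.

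A type is $(\omega,\varphi,\iota)$, where $(\omega,\varphi)$ is as in Equation~\eqref{eq:signal} and $\iota\in\{0,1\}$ is an independent fair coin. Perception is one-sided, and the feature is overlooked in each treated text with probability $\omega$. Ratings are $\pm1$, with mean zero if $\wT=1$. For $\delta\le1/2$, the baseline ratings are
\[
a(\theta,\pm)=\pm\delta\varphi(1-\iota),\qquad a(\theta,*)=\sigma_{z_0}\delta\varphi\,\iota .
\]
Since $K\ge8$, every value occurs in both arms. The functions $m_0$ and $m_1$ are constant, $\mu_1\equiv0$, and $\mu_0(u)=\E a(\theta,u)$. So the model belongs to $\cM_3$. Its effect is
\[
\tau=-\sigma_{z_0}\,\frac{K/2-2}{2K}\,\delta\,\E\varphi,\qquad |\tau|\ge\delta\,\E\varphi/8,
\]
and $\beta=\tau/(1-\E\omega)$.

Define a reference experiment, which need not belong to $\cM_3$, by changing only the baselines. Every control text $z$ has baseline $\sigma_z\delta\varphi(1-\iota)$, and the treated texts of value $*$ have baseline $\delta\varphi\iota$. The reference does not depend on $z_0$.

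Consider a list of $J$ texts that does not contain $z_0$. Its response distribution is the same in the model and the reference. This is immediate given $\iota=0$. Given $\iota=1$, only the treated texts of value $*$ have nonzero baselines. By Equation~\eqref{eq:response}, the sign $\sigma_{z_0}$ then enters only through terms proportional to $\E[\omega^l\varphi]$ with $1\le l\le J$, which vanish.

Now consider a list that contains $z_0$, and expand the probabilities in powers of $\delta$. The constant terms agree. The linear terms from treated texts vanish by Equation~\eqref{eq:signal}. The linear terms from control texts agree, because $\iota$ is a fair coin independent of $(\omega,\varphi)$. The probabilities therefore differ by at most $C\delta^2$. Each possible pattern has probability at least $16^{-J}$, so the Kullback--Leibler divergence for this list is at most $C\delta^4$.

Fix any sequential design. Let $n(z)$ be the expected number of respondents who see $z$ in the reference experiment. By the chain rule, the divergence from the reference to the model indexed by $z_0$ is at most $C\delta^4n(z_0)$. Since $\sum_zn(z)\le JN$, each sign class contains a control text with $n(z)\le4JN/K$. Take $\delta=c\min\{1,(K/N)^{1/4}\}$ with $c$ small. By Pinsker's inequality and the triangle inequality, the two models indexed by these texts are within total variation distance $1/2$. Their effects differ by at least $\delta\,\E\varphi/4$. Le Cam's two-point bound completes the proof, for both $\tau$ and $\beta$. \qed

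\subsection{Proof of Theorem~\ref{thm:loss}}\label{pf:loss}

Condition on $\theta$ and on a treated first text $X_1=x$. The variables $\kappa_f(x,X_2)Y_2$ and $\kappa_f(x,X_3)Y_3$ are then independent of each other and of the first response. Under one-sided perception, both have mean $a_x^f$. Hence the loss in Equation~\eqref{eq:loss} has expectation
\[
\E[w_X(a_X-a_X^f)^2\mid T=1]-\E[w_Xa_X^2\mid T=1].
\]
The second term does not depend on $f$. The first lies between $\varepsilon e(f)^2$ and $e(f)^2$.

For treated $x$, we have $0\le\kappa_f(x,\cdot)\le L$ and $\E\kappa_f(x,X)=1$, so $\E\kappa_f(x,X)^2\le L$. Each summand of the loss, including the factor $1/p$, is therefore bounded by $3L^2/p$ and has second moment at most $9L^2/p$. Let $\Delta$ be the largest deviation of the loss from its mean over $\cF$. Equation~\eqref{eq:bernstein} and the condition on $N$ give $\E\Delta\le C\sqrt{L^2\log(2|\cF|)/N}$. Since $\hat f$ minimizes the loss,
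\[
\varepsilon\,e(\hat f)^2\le\min_{f\in\cF}e(f)^2+2\Delta .
\]

Under one-sided perception, $\mu_0(u)=\E a(\theta,u)$. For fixed $f$, the bias of $\hat\tau_\tr(f)$ is thus $\E[a_X-a_X^f\mid T=1]$, which is at most $e(f)$ in absolute value. A second use of Equation~\eqref{eq:bernstein}, with $b,v\le CL$, shows that
\[
\E\max_{f\in\cF}|\hat\tau_\tr(f)-\E\hat\tau_\tr(f)|\le C\sqrt{L\log(2|\cF|)/N}.
\]
Adding the bias and deviation bounds and applying Jensen's inequality to $\Delta^{1/2}$ proves the theorem. \qed

\end{document}
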